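# Duality Gap in Optimal Power Flow Under Subdivision of Lines

Claude

*Autonomous unpublished manuscript*

*Abstract*— **The semidefinite dual of the optimal power flow (OPF) problem is built from a circuit model. Cutting every series impedance into N equal sections leaves the network unchanged but can weaken the dual. We determine the limit of the dual as N → ∞ for any topology, assuming that resistances and reactances are nonnegative and that OPF has finite limits and is robustly feasible. The limit is given by an explicit formula, which comes from an isoperimetric problem for prices in the hyperbolic plane. We also obtain a necessary and sufficient condition for the gap to be zero for every N, provided the optimal voltage vanishes nowhere along the branches. This condition bounds resistance from below: a branch with in-phase end voltages, zero reactive prices and positive active prices $\lambda_k,\lambda_l$ needs $2\pi r\ge x|\log(\lambda_l/\lambda_k)|$. Finally, if inductors and capacitors may be added, every network with a lossy branch and purely reactive shunts has an equivalent circuit whose dual value is that of economic dispatch with no network.**

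*Index Terms*— **Optimal Power Flow, Duality Gap, Semidefinite Programming, Equivalent Circuit, Isoperimetric Problem.**

## I. Introduction

The optimal power flow (OPF) problem asks for the cheapest operating point of a power network. It is nonconvex, but it has a semidefinite relaxation [1], [2]. Lavaei and Low [1] proved that the duality gap is zero when the null space of an optimal dual matrix is as small as possible. They verified this condition, called C1, on the IEEE benchmarks after giving each lossless transformer a resistance of $10^{-5}$ per unit, and they attributed it to the positivity of resistance, inductance and capacitance. Sufficient conditions have since been found for radial networks, networks with phase shifters and special meshes [3]–[6]. Instances with a positive gap appear in [7], [8].

These results concern one fixed circuit, with one Π model per line. The same line can be drawn as several sections joined at buses with no load. The closest earlier work is that of Molzahn, Baghsorkhi and Hiskens [9], [10], who gave a two-bus instance with zero gap and an equivalent three-bus instance with a gap of 22%. Their example shows that the gap can depend on the model. It does not tell which instances are affected, or how far the bound can fall.

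We ask what remains of a zero duality gap when the lines are subdivided without bound. To our knowledge this question has not been studied. Under the standing condition C0 below, we prove the following.

- The dual values converge to the value of an explicit problem in the original $3n$ dual variables. This limit is also the infimum over all models that replace each branch by a two-terminal network of the same R/X ratio (Theorem 1).
- If the optimal voltage vanishes nowhere along the branches, the gap is zero in all these models exactly when it is zero in the original one and some dual optimum passes a test of size $n$ (Theorem 2). The test shows how much resistance a branch needs, and $10^{-5}$ can be far too little.
- Suppose that the shunts are purely reactive and some branch is lossy. If inductors and capacitors may be added, the only prices that remain dual feasible in every equivalent circuit are uniform active prices (Theorem 3).

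Section II states the first two results and Section III proves them. Sections IV and V discuss consequences and generalizations, Section VI gives examples, and Section VII concludes. The tools are classical: Jacobi's substitution [11], Dido's problem with signed area [12], and the decomposition of a flow into paths [13]. Background and the proofs of the lemmas are in the Appendix.

*Notations:* The imaginary unit is $\mathrm i$, the conjugate transpose is $*$, and $|\cdot|$ is the Euclidean norm. The all-ones vector is $\mathbf 1$. A Hermitian form is applied to vector arguments by summing over coordinates. For $s<0$, $\cos\sqrt s$ means $\cosh\sqrt{-s}$, so that $\cos\sqrt s$ decreases on $(-\infty,\pi^2]$.

## II. Problem Formulation and Main Results

### A. Problem formulation

Take a connected network with buses $1,\dots,n$ and admittance matrix $Y$. A branch $e=(k,l)$, $k\ne l$, has series admittance $y_e=1/(r_e+\mathrm ix_e)$. Parallel branches are allowed. Bus $k$ has a shunt admittance $y_k^{\rm sh}$, which includes line charging. Voltages $u\in\mathbf C^n$ produce the injections $S_k(u)=u_k(Yu)_k^*$.

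The loads, generator limits and voltage limits confine the injections $S$ and squared voltage magnitudes $v$ to a closed box $K\subset\mathbf C^n\times\mathbf R^n$. The cost $c$ is a convex quadratic function of the active injections.

**OPF:**
$$c^{\rm opt}:=\min_V\ c(S(V))\quad\text{subject to}\quad \big(S_k(V),|V_k|^2\big)_{k=1}^n\in K.\tag{1}$$

The following condition is in force throughout.

**C0:** (i) Every branch has $r_e,x_e\ge0$, not both zero.
(ii) $K$ is bounded, and for some $\varepsilon_0>0$ OPF remains feasible when $K$ is translated by any vector of norm at most $\varepsilon_0$.

Combine the active and reactive prices at bus $k$ into $z_k=\lambda_k+\mathrm i\nu_k$, and let $\mu_k\in\mathbf R$ be the voltage multiplier. Put $\hat\mu_k=\mu_k+\mathrm{Re}\{z_ky_k^{\rm sh}\}$. When a branch $e=(k,l)$ is understood, write
$$w_k=z_ky_e,\quad w_l=z_ly_e,\quad a_k=\mathrm{Re}\,w_k,\quad a_l=\mathrm{Re}\,w_l.$$
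The Hermitian matrix $A=A(z,\mu)$ is defined by
$$
\begin{aligned}
u^*Au&=\sum_k\big(\mathrm{Re}\{z_k^*S_k(u)\}+\mu_k|u_k|^2\big)\\
&=\sum_k\hat\mu_k|u_k|^2+\sum_e\mathrm{Re}\{(w_lu_l^*-w_ku_k^*)(u_l-u_k)\}.
\end{aligned}\tag{2}
$$
Let $\mathcal D=\{(z,\mu):A(z,\mu)\succeq0\}$.

**Dual OPF:**
$$\max_{(z,\mu)\in\mathcal D}h(z,\mu),\qquad h(z,\mu):=\min_{(S,v)\in K}\Big\{c(S)-\sum_k\big(\mathrm{Re}\{z_k^*S_k\}+\mu_kv_k\big)\Big\}.\tag{3}$$

This is the dual of [1] in complex notation, after maximizing over the multipliers that produce a given $(z,\mu)$. The function $h$ is concave and continuous. Condition C1 says that $A$ has a one-dimensional complex null space at some dual optimum.

An *equivalent circuit* $\mathcal N$ consists of the original buses and shunts, auxiliary buses, series branches satisfying C0(i), and possibly further shunt capacitors. For each $u\in\mathbf C^n$ there must be unique auxiliary voltages that inject no current at the auxiliary buses, and the currents at the original buses must then be $Yu$. All equivalent circuits therefore have the same optimal cost $c^{\rm opt}$.

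The dual problem of $\mathcal N$ treats an auxiliary bus as a load bus with zero demand and no voltage limits. Let $\mathcal D(\mathcal N)$ be the set of $(z,\mu)$ for which some auxiliary prices make the dual matrix of $\mathcal N$ positive semidefinite. The dual value is $d(\mathcal N)=\sup_{\mathcal D(\mathcal N)}h$, and the gap is $c^{\rm opt}-d(\mathcal N)$.

A *uniform model* replaces each branch $e$ by a connected two-terminal network with effective admittance $y_e$, made of series branches whose admittances are positive multiples of $y_e$. Cutting every branch into $N$ equal sections is one example. We denote its feasible set and value by $\mathcal D_N$ and $d_N$.

### B. Main results

For $s>-1$ define
$$G(s)=\int_0^1\frac{dt}{(1-t)^2+2st(1-t)+t^2}.\tag{4}$$
Thus $G(\cos\eta)=\eta/\sin\eta$ for $|\eta|<\pi$, and $G(\cosh\eta)=\eta/\sinh\eta$.

Consider a branch with $a_k,a_l>0$. Define $\rho\ge0$ and $\varphi\in(-\pi/2,\pi/2)$ by
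$$w_k+w_l^*=2\sqrt{a_ka_l}\,e^{\mathrm i\varphi}\cosh\rho.\tag{5}$$
Call $\beta\in(-\pi,\pi)$ *admissible* if $\cosh\rho\cos\beta>-1$. For such $\beta$ put
$$
\begin{aligned}
\ell(\beta)&=\sinh\rho\;G(\cosh\rho\cos\beta),\\
\Phi(\beta)&=\varphi-\beta+\cosh\rho\,\sin\beta\;G(\cosh\rho\cos\beta).
\end{aligned}\tag{6}
$$
Given nonzero vectors $u_k,u_l$, define $\delta(\beta)\in[0,\pi]$ by
$$|u_k||u_l|\cos\delta(\beta)=\mathrm{Re}\{e^{\mathrm i\Phi(\beta)}u_k^*u_l\},$$
and set
$$F_e(u_k,u_l)=a_k|u_k|^2+a_l|u_l|^2-2\sqrt{a_ka_l}\,|u_k||u_l|\,\inf_\beta\cos\sqrt{\delta(\beta)^2-\ell(\beta)^2}.\tag{7}$$
Let $\mathcal C$ be the set of $(z,\mu)$ such that $a_k,a_l>0$ on every branch and
$$\sum_k\hat\mu_k|u_k|^2+\sum_eF_e(u_k,u_l)\ge0\quad\text{for all nonzero }u_1,\dots,u_n\in\mathbf C^n.\tag{8}$$
Let $\mathcal D_\infty$ be the closure of $\mathcal C$, and let $d_\infty=\sup_{\mathcal D_\infty}h$.

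**Theorem 1:** Under condition C0:

1) $\bigcap_N\mathcal D_N=\mathcal D_\infty$, and $\mathcal D_\infty\subset\mathcal D(\mathcal N)$ for every uniform model $\mathcal N$.
2) $\lim_{N\to\infty}d_N=\inf_{\mathcal N\text{ uniform}}d(\mathcal N)=d_\infty$.

To decide whether $d_\infty=c^{\rm opt}$, one does not have to solve the limit problem. Let $V$ be optimal for OPF and $(z,\mu)$ optimal for Dual OPF. On a branch $e=(k,l)$, let $V(t)$ and $U(t)$ be the affine functions on $[0,1]$ with end values $V_k,V_l$ and $w_kV_k^*,w_lV_l^*$, respectively. Define
$$q_e(t)=\mathrm{Re}\{UV\},\qquad j_e=\tfrac12\mathrm{Im}\{UV'-VU'\},\qquad T_e=\int_0^1\frac{dt}{q_e(t)}.\tag{9}$$
The quantity $j_e$ does not depend on $t$. Explicitly,
$$
\begin{aligned}
m_e+\mathrm ij_e&=\tfrac12(w_k+w_l^*)V_k^*V_l\qquad(m_e\in\mathbf R),\\
q_e(t)&=a_k|V_k|^2(1-t)^2+2m_et(1-t)+a_l|V_l|^2t^2.
\end{aligned}\tag{10}
$$
If $q_e>0$ on $[0,1]$, then $T_e=G(m_e/p_e)/p_e$ with $p_e=\sqrt{a_ka_l}\,|V_kV_l|$. If $q_e\ge0$ has a zero, then $T_e=\infty$. When $j_e=0$, we read $|j_e|T_e$ as $0$ and $j_e\cot(j_eT_e)$ as $1/T_e$.

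**C∞:** (i) On every branch, $q_e\ge0$ on $[0,1]$ and $|j_e|T_e<\pi$.
(ii) For all $f\in\mathbf C^n$,
$$\sum_e\Big(j_e\cot(j_eT_e)\,|f_k-f_l|^2+2j_e\,\mathrm{Im}\{f_k^*f_l\}\Big)\ge0.\tag{11}$$

**Theorem 2:** Assume C0. Let $V$ be an optimal solution of OPF such that $V(t)\neq0$ on $[0,1]$ for every branch. The following are equivalent:

1) The gap is zero for every number $N$ of sections.
2) The gap is zero for every uniform model.
3) The gap is zero for the original model, and some optimal solution of Dual OPF satisfies C∞.

Two remarks are in order. First, if the dual optimum is unique, statement 3) is decided by evaluating (10) on each branch and testing one $n\times n$ matrix.

Second, voltage limits at the auxiliary buses cannot remove a positive gap if they are slack at $V(t)$. The dual of a uniform model is strictly feasible: take the price $e^{\mathrm i\pi/4}$ everywhere and $\mu$ large. A positive gap therefore gives a point of the semidefinite relaxation that is cheaper than $c^{\rm opt}$. Mixing a little of this point into the true optimum respects all slack limits.

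## III. Dual Structure of a Subdivided Network

### A. Prices as paths in the hyperbolic plane

The four lemmas of this subsection are proved in Appendix B.

**Lemma 1:** Every equivalent circuit has $\mathcal D(\mathcal N)\subset\mathcal D$, and $\mathcal D_{MN}\subset\mathcal D_N$ for all $M,N$. For a uniform model, $\mathcal D(\mathcal N)$ is a closed convex cone. The superlevel sets of $h$ in $\mathcal D$ are compact.

For a piecewise $C^1$ function $w:[0,1]\to\mathbf C$ and a Lipschitz function $u$, scalar or vector valued, put
$$Q_w(u)=\mathrm{Re}\int_0^1(wu^*)'u'\,dt.$$
Suppose $u$ is affine between the points $0=t_0<\dots<t_N=1$. Using the subscript $b$ for values at $t_b$, we get
$$Q_w(u)=\sum_{b=0}^{N-1}\frac{\mathrm{Re}\{(w_{b+1}u_{b+1}^*-w_bu_b^*)(u_{b+1}-u_b)\}}{t_{b+1}-t_b}.\tag{12}$$
This is the contribution to (2) of a branch cut at the points $t_b$, with prices $w(t_b)/y_e$.

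Give the half-plane $\mathbf H=\{\mathrm{Re}\,w>0\}$ the hyperbolic metric $|dw|/(2\,\mathrm{Re}\,w)$. A path $w$ in $\mathbf H$ has speed $\sigma=|w'|/(2\,\mathrm{Re}\,w)$. Put
$$\phi(t)=-\int_0^t\frac{\mathrm{Im}\,w'}{2\,\mathrm{Re}\,w},$$
and call $\phi(1)$ the *phase* of the path. Geodesics lie on horizontal lines or on circles centered on the imaginary axis. Direct integration shows that the geodesic from $w_k$ to $w_l$ has length $\rho$ and phase $\varphi$, as defined in (5).

Setting $f=\sqrt{\mathrm{Re}\,w}\;e^{\mathrm i\phi}u$ and expanding $|f'|^2$ gives
$$Q_w(u)=\int_0^1\big(|f'|^2-\sigma^2|f|^2\big)\,dt.\tag{13}$$
So the path matters only through its speed and its phase, and speed lowers the form. This leads to the problem of finding the shortest path with a given phase.

In the next three lemmas, $w_k,w_l\in\mathbf H$ and the nonzero vectors $u_k,u_l$ are fixed.

**Lemma 2:** For each admissible $\beta$ there is a circular arc or segment in $\mathbf H$ from $w_k$ to $w_l$ with length $\ell(\beta)$ and phase $\Phi(\beta)$ modulo $2\pi$. It is a single point if $w_k=w_l$. If $w_k\ne w_l$, every path from $w_k$ to $w_l$ has the same phase as one of these arcs and is no shorter than that arc.

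Let $\mathcal B_e$ be the set of Hermitian forms $B$ on $\mathbf C^2$ for which some $C^1$ path $w$ in $\mathbf H$ from $w_k$ to $w_l$ satisfies $Q_w(u)\ge B(u(0),u(1))$ for all $u$. This set is convex because $Q_w$ is linear in $w$.

**Lemma 3:** $\sup_{B\in\mathcal B_e}B(u_k,u_l)\ge F_e(u_k,u_l)$.

**Lemma 4:** Let $t_b=b/N$. For every choice of interior values $w_b\in\mathbf H$, there are interior vectors $u_b$ for which the sum in (12) is at most $F_e(u_k,u_l)+O(1/N)$. The error is uniform in the interior values $w_b$.

We also record that
$$\cos\sqrt{\pi^2-\rho^2}\ \le\ \inf_\beta\cos\sqrt{\delta(\beta)^2-\ell(\beta)^2}\ \le\ \cosh\rho.\tag{14}$$
The lower bound holds because $\ell(\beta)\ge\rho$, and the upper bound because $\ell(0)=\rho$.

### B. Proof of Theorem 1

*Step 1: $\mathcal C\subset\mathcal D(\mathcal N)$ for every uniform model.* Fix $(z,\mu)\in\mathcal C$. Let $\mathcal B$ be the convex set of matrices of the forms
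$$\sum_k\hat\mu_k|u_k|^2+\sum_eB_e(u_k,u_l),\qquad B_e\in\mathcal B_e.$$
Testing with affine functions shows that $B\preceq A$ for all $B\in\mathcal B$. Hence the sublinear function $\psi(W)=\sup_{B\in\mathcal B}\mathrm{trace}\{BW\}$ is finite for $W\succeq0$.

A positive definite $W$ is a Gram matrix of nonzero vectors, so $\psi(W)\ge0$ by Lemma 3 and (8). Letting $s\downarrow0$ in $\psi(W)\ge\psi(W+sI)-s\psi(I)$ extends this to all $W\succeq0$.

Fix $\varepsilon>0$. If $\mathcal B+\varepsilon I$ missed the positive semidefinite cone, separation would give a nonzero $W\succeq0$ with $\psi(W)+\varepsilon\,\mathrm{trace}\{W\}\le0$, which is impossible. So some $B\in\mathcal B$ has $B+\varepsilon I\succeq0$. Fix its forms $B_e$ and their paths $w$.

Consider the network that replaces $e=(k,l)$. When $k$ and $l$ are held at voltages $0$ and $1$, each of its buses $b$ takes a real voltage $t_b\in[0,1]$. Give bus $b$ the price $w(t_b)/y_e$. A branch $(b,b')$ of admittance $\kappa y_e$ then contributes
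$$\kappa\,\mathrm{Re}\{(w_{b'}u_{b'}^*-w_bu_b^*)(u_{b'}-u_b)\}$$
to the dual form. This is nonnegative if $t_b=t_{b'}$.

On the remaining branches, the numbers $\kappa(t_{b'}-t_b)$ form an acyclic unit flow from $k$ to $l$. Such a flow is a convex combination of paths along which $t_b$ increases. The total contribution of these branches is the same convex combination of sums of the form (12), so it is at least $B_e(u_k,u_l)$. Thus $(z,\mu+\varepsilon\mathbf 1)\in\mathcal D(\mathcal N)$. Since $\mathcal D(\mathcal N)$ is closed, it contains $\mathcal C$ and also $\mathcal D_\infty$.

*Step 2: If $(z,\mu)\in\mathcal D_N$ for infinitely many $N$, then $a_k,a_l\ge0$ on every branch. If all these numbers are positive, then $(z,\mu)\in\mathcal C$.*

Fix a branch $e$ at bus $k$. Let $u$ be $1$ at $k$, zero at the other original buses and at the auxiliary buses of $e$, and affine along every other branch. The dual form equals $Na_k$ plus a term that depends neither on $N$ nor on the auxiliary prices. Hence $a_k\ge0$.

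Now suppose all these numbers are positive. At an auxiliary bus $b$, the diagonal entry of the dual matrix is $2N\,\mathrm{Re}\,w_b$. If it vanishes, so does the entry $-N(w_{b-1}+w_b^*)/2$, and then $\mathrm{Re}\,w_{b-1}=0$. Induction from the end of the branch therefore gives $w_b\in\mathbf H$ for all $b$. Evaluate the dual form at the vectors supplied by Lemma 4 and let $N\to\infty$. This yields (8).

*Step 3: Passing to the limit.* By (14), the point $\xi_0=(e^{\mathrm i\pi/4}\mathbf 1,M\mathbf 1)$ is interior to $\mathcal C$ when $M$ is large. Suppose $\xi_N\in\mathcal D_N$ and $\xi_N\to\xi$ along a sequence $N\to\infty$. For each $s>0$, Step 1 shows that
$$\xi+s\xi_0=\xi_N+s\big(\xi_0+(\xi-\xi_N)/s\big)\in\mathcal D_N$$
for all large $N$ in the sequence. By Step 2, the numbers $a_k,a_l$ of $\xi+s\xi_0$ are nonnegative for every $s>0$. They increase strictly with $s$, so they are positive. Step 2 now gives $\xi+s\xi_0\in\mathcal C$, and hence $\xi\in\mathcal D_\infty$.

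Taking a constant sequence gives $\bigcap_N\mathcal D_N\subset\mathcal D_\infty$, which completes part 1). Next let $\xi_N$ maximize $h$ on $\mathcal D_N$. These points exist and are bounded by Lemma 1, and their limit points lie in $\mathcal D_\infty$. So $\limsup d_N\le d_\infty$. Step 1 gives $d(\mathcal N)\ge d_\infty$ for every uniform model, and part 2) follows. ∎

### C. Proof of Theorem 2

Statements 1) and 2) are equivalent by Theorem 1. By Lemma 1, the sets $\{\xi\in\mathcal D_{N!}:h(\xi)=c^{\rm opt}\}$ are compact and nested. So 1) holds exactly when a single $(z,\mu)$ with $h(z,\mu)=c^{\rm opt}$ lies in every $\mathcal D_N$.

Fix $(z,\mu)\in\mathcal D$ with $h(z,\mu)=c^{\rm opt}$. We show that it lies in every $\mathcal D_N$ if and only if C∞ holds. By (3), $h(z,\mu)\le c^{\rm opt}-V^*AV$, and therefore $AV=0$.

*The auxiliary prices are forced.* Suppose the dual matrix of the $N$-section model is positive semidefinite. Its form vanishes at the samples of $V(t)$, so these samples form a null vector. Let $Y_N$ be the admittance matrix of the model. The row of an auxiliary bus $b$ reads
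$$z_b(Y_NV)_b+\big(Y_N(zV^*)\big)_b^*=0,$$
where $zV^*$ has entries $z_bV_b^*$. The first term is zero, so $zV^*$ is affine along the branch. The price at position $t$ must then be $w(t)/y_e$, where $w=U/V^*$.

This smooth function $w$ does not depend on $N$. Piecewise affine functions on uniform grids are dense in the Sobolev space $H^1$. By (12), $(z,\mu)$ lies in every $\mathcal D_N$ if and only if
$$\sum_k\hat\mu_k|u_k|^2+\sum_eQ_w(u)\ge0\tag{15}$$
for all Lipschitz functions $u$ on the union of the branches.

*Jacobi's substitution.* Put $u=Vf$. Expanding $\mathrm{Re}\{(Uf^*)'(Vf)'\}$ and using $q_e''=2\,\mathrm{Re}\{U'V'\}$ gives
$$Q_w(u)=J_e(f)+\big[\tfrac12q_e'|f|^2\big]_0^1,\qquad J_e(f):=\int_0^1\big(q_e|f'|^2+2j_e\,\mathrm{Im}\{f^*f'\}\big)dt.\tag{16}$$
At bus $k$, the boundary terms and $\hat\mu_k|u_k|^2$ add up to $\mathrm{Re}\{V_k^*(AV)_k\}|f_k|^2=0$. So (15) says that $\sum_eJ_e(f)\ge0$ for all $f$.

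*Minimizing on one branch.* On a closed interval where $q_e>0$, put $d\tau=dt/q_e$ and $g=e^{\mathrm ij_e\tau}f$. That part of $J_e$ becomes $\int(|dg/d\tau|^2-j_e^2|g|^2)\,d\tau$, which is minimized in Appendix A. There are four cases.

- If $q_e<0$ somewhere, real functions supported there make $J_e$ unbounded below.
- Suppose $q_e\ge0$, $j_e\ne0$ and $|j_e|T_e\ge\pi$. Then $J_e$ is unbounded below whenever $f_k\ne f_l$. For finite $T_e$ this is Appendix A. If $q_e\not\equiv0$ has a zero, apply Appendix A to an interval on which $q_e>0$ and $|j_e|\int dt/q_e>\pi$. If $q_e\equiv0$, let $f$ run around a large circle in the appropriate direction.
- If $q_e\ge0$ and $j_e=0$, the infimum with given end values is $|f_k-f_l|^2/T_e$. The lower bound is Cauchy–Schwarz, and it is approached by taking $f'$ proportional to $1/(q_e+\varepsilon)$.
- If $q_e>0$ and $0<|j_e|T_e<\pi$, formula (17) gives the minimum $j_e\cot(j_eT_e)|f_k-f_l|^2+2j_e\,\mathrm{Im}\{f_k^*f_l\}$.

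The first two cases show that (15) requires C∞(i). Given C∞(i), the last two show that (15) is equivalent to (11). ∎

## IV. Discussion: Condition C∞

In Corollaries 1 and 2, $V$ is as in Theorem 2 and $(z,\mu)$ is a dual optimum with value $c^{\rm opt}$.

### A. The role of cycles

The imaginary part of $V_k^*(AV)_k=0$ says that the numbers $j_e$ form a circulation. By (10), $2j_e$ is the derivative of the Lagrangian with respect to a phase shift inserted in branch $e$. Condition C∞ thus limits the marginal value of phase shifters.

**Corollary 1:** If no branch lies on two cycles, C∞ holds if and only if $q_e\ge0$ on every branch and
$$\sum_{e\in C}|j_e|T_e\le\pi\quad\text{for every cycle }C.$$
If the network is radial, C∞ holds if and only if $\lambda_kr_e+\nu_kx_e\ge0$ for every branch $e$ and each of its ends $k$.

*Proof:* Each $J_e$ vanishes on constants, so the cycles and bridges can be tested separately. The circulation is zero on a bridge and equals a constant $j$ along an oriented cycle. Where it is zero, only $q_e\ge0$ is required.

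If $j\ne0$, then $T=\sum_{e\in C}T_e$ must be finite. The form of the cycle is then
$$\int_0^T\big(|df/d\tau+\mathrm ijf|^2-j^2|f|^2\big)d\tau$$
on periodic functions. By Fourier expansion it is nonnegative exactly when $(2\pi s/T+j)^2\ge j^2$ for all integers $s$, that is, when $|j|T\le\pi$.

In a radial network, $u^*Au=\sum_em_e|f_k-f_l|^2$ with $f_k=u_k/V_k$, so every $m_e\ge0$. By (10), $q_e\ge0$ then means $a_k,a_l\ge0$. Finally, $a_k=|y_e|^2(\lambda_kr_e+\nu_kx_e)$. ∎

### B. The role of resistance

In [1], the added resistance serves to connect the resistive graph, and any positive amount does that. Under subdivision, the amount matters.

**Corollary 2:** Suppose C∞ holds. Let a branch have $\nu_k=\nu_l=0$, positive prices $\lambda_k,\lambda_l$, and voltage angle difference $\theta$. With $\Delta=(\lambda_l-\lambda_k)/(\lambda_l+\lambda_k)$,
$$(\pi+|\sin\theta|)\,r_e\ \ge\ (\cos\theta-\pi|\sin\theta|)\,|\Delta|\,x_e.$$
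If $\theta=0$ and $\lambda_k\ne\lambda_l$, then C∞(i) on this branch is equivalent to
$$2\pi r_e>x_e\,|\log(\lambda_l/\lambda_k)|.$$

*Proof:* Up to a common positive factor, $m_e+\mathrm ij_e=(r_e+\mathrm ix_e\Delta)e^{\mathrm i\theta}$ and $p_e=r_e\sqrt{1-\Delta^2}$. By (4), $G(s)\ge1/\max(1,s)$. So C∞(i) gives $|j_e|\le\pi\max(p_e,m_e)$. The first claim follows from
$$|j_e|\ge x_e|\Delta|\cos\theta-r_e|\sin\theta|,\qquad \max(p_e,m_e)\le r_e+x_e|\Delta\sin\theta|.$$

Let $\theta=0$. If $r_e>0$, then $m_e/p_e=\cosh\eta$ with $\eta=\frac12|\log(\lambda_l/\lambda_k)|$, and $|j_e|T_e=\eta x_e/r_e$. If $r_e=0$, then $j_e\neq0$ and $T_e=\infty$. ∎

When there is no resistance and reactive prices vanish, the limit retains no information about phase angles.

**Corollary 3:** Suppose every $r_e=0$ and $z=\lambda$ is real. Then $(z,\mu)\in\mathcal D_\infty$ if and only if
$$\sum_k\hat\mu_k|u_k|^2\ge\sum_e\frac{|\lambda_k-\lambda_l|}{x_e}\,|u_k||u_l|\quad\text{for all }u\in\mathbf C^n.$$

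*Proof:* Replace $z$ by $z+se^{\mathrm i\pi/4}\mathbf 1$ and let $s\downarrow0$. On a branch with $\lambda_k\ne\lambda_l$ we have $\rho\to\infty$, so the ratio of the two bounds in (14) tends to one. By (5),
$$F_e\to-|\lambda_k-\lambda_l|\,|u_k||u_l|/x_e$$
uniformly on bounded sets. If $\lambda_k=\lambda_l$, then $\rho=0$ and $F_e\to0$.

If $(z,\mu)\in\mathcal D_\infty$, then $(z,\mu)+s\xi_0\in\mathcal C$ by Step 3 of Section III-B, and the inequality is the limit of (8). Conversely, the inequality gives $(z+se^{\mathrm i\pi/4}\mathbf 1,\mu+\varepsilon\mathbf 1)\in\mathcal C$ for each $\varepsilon>0$ and all small $s$. ∎

The inequality in Corollary 3 is the dual constraint of a network with a free phase shifter on every branch, which corresponds to the second-order cone relaxation [3], [5].

## V. Discussion: Generalizations

### A. Distributed line charging

The equivalence of 1) and 3) in Theorem 2 also holds for uniform lines governed by $u''=\gamma_e^2u$ on $[0,1]$, with $|\gamma_e|<\pi$, when each section is represented by its exact two-port. In (9), take $U$ and $V$ to be the solutions of this equation with the same end values as before.

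Only two changes to Section III-C are needed. Add $\mathrm{Re}\int\gamma_e^2w|u|^2$ to $Q_w$, and replace affine functions by solutions of the line equation. On a section, $Q_w$ then integrates to $\mathrm{Re}[wu^*u']$, which is the priced injection into that section. Identity (16) is unchanged because now $q_e''=2\,\mathrm{Re}\{U'V'+\gamma_e^2UV\}$. We do not claim Theorem 1 in this setting.

### B. Arbitrary equivalent circuits

Theorem 5 of [1] singles out the point with unit active prices, zero reactive prices and zero voltage multipliers. Define the cone
$$\mathcal D_{\min}=\{(\lambda\mathbf 1,\mu):\lambda\ge0,\ \mu\ge0\}.$$
The next result shows that positivity of the circuit elements guarantees this cone and nothing larger.

**Theorem 3:** Assume C0, that all shunts are purely reactive, and that some $r_e>0$. Every equivalent circuit has $\mathcal D(\mathcal N)\supset\mathcal D_{\min}$. Equality holds for a circuit with four auxiliary buses per branch and four more. Its dual value is
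$$\min\Big\{c(S):(S,v)\in K,\ \sum_k\mathrm{Re}\,S_k\ge0\Big\}.$$

*Proof:* With the price $\lambda$ at every bus, the dual form is $\lambda$ times the active loss plus $\sum\mu_k|u_k|^2$. This proves the inclusion.

For equality we use a lumped version of the classical half-wavelength line. For $0<\theta<\pi$, a Π section with series reactance $\sin\theta$ and capacitive susceptance $\tan(\theta/2)$ at each end has admittance matrix
$$\mathrm i\begin{bmatrix}-\cot\theta&\csc\theta\\ \csc\theta&-\cot\theta\end{bmatrix}.$$
A *link* joins $k$ to $b$ by the section with angle $\theta$, and $b$ to $k'$ by the section with angle $\pi-\theta$. The diagonal admittance at $b$ is zero. Zero current at $b$ forces $V_{k'}=-V_k$, and the currents entering the two ends are then equal. So a link is an ideal transformer of ratio $-1$, and its current determines $V_b$.

Insert a link with $\theta=\pi/2$ at both ends of every branch. Attach two open-ended links to bus 1, with $\theta=\pi/4$ and $\theta=3\pi/4$. The resulting circuit is equivalent to the original.

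Suppose its dual matrix is positive semidefinite. The diagonal entry at each middle bus $b$ is zero, so its row vanishes. This gives $z_{k'}=z_b^*=z_k$, and the link contributes only $\nu_k\cot\theta\,(|u_k|^2-|u_{k'}|^2)$.

Each original branch is now an isolated $2\times2$ block with determinant $-|w_k-w_l|^2/4$. Hence all $z_k$ are equal. The two open ends force $\nu_1=0$, the lossy branch forces $\lambda\ge0$, and the original buses force $\mu\ge0$. So $\mathcal D(\mathcal N)=\mathcal D_{\min}$.

Since $v\ge0$ on $K$, the choice $\mu=0$ is optimal. The stated value follows from convex duality for the single linear constraint $\sum_k\mathrm{Re}\,S_k\ge0$. ∎

## VI. Power System Examples

The numbers below are rounded evaluations of (4) and (10).

### A. Example 1: small systems of Lavaei and Low

System 1 of [1] is a three-bus loop. Tables I, III and IV of that paper give $|j_e|\approx0.057$ on all three branches, with
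$$T_{12}\approx0.85,\qquad T_{13}\approx1.87,\qquad T_{23}\approx0.29.$$
Every $q_e$ is positive and $\sum|j_e|T_e\approx0.17$, well below $\pi$. Systems 2 and 3 are radial with nonnegative prices. By Corollary 1, all three systems keep their zero gap in every uniform model.

### B. Example 2: a transformer with small resistance

Join two buses by a line of impedance $0.05+0.1\mathrm i$ and a parallel transformer of impedance $r+0.1\mathrm i$. Fix both voltage magnitudes at 1. Bus 1 generates active power at unit cost and bus 2 consumes 1.8. The active generation and both reactive injections are limited to $[-20,20]$.

For $0\le r\le10^{-3}$, the optimal angle difference is about $5.8^\circ$. The original model satisfies C1. Its dual optimum is unique, with $\lambda_1=1$, $\lambda_2\approx1.05$ and $\nu=0$. The cycle sum of Corollary 1 is as follows.

| $r$ | $0$ | $10^{-5}$ | $10^{-4}$ | $5\cdot10^{-4}$ | $10^{-3}$ |
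|---|---|---|---|---|---|
| Cycle sum | $\infty$ | 36.5 | 13.4 | 3.9 | 2.1 |
| Zero gap for all $N$ | no | no | no | no | yes |

For $r=10^{-5}$, the gap is already large at $N=3$. Assign the vector $(1,0)$ to both original buses and to the auxiliary buses of the line. Assign $(\alpha,\chi)$ and $(\alpha^*,\chi^*)$ to those of the transformer, with $\alpha=\frac12+\mathrm is$. Both auxiliary injections vanish if
$$2|\chi|^2-\chi^2=\tfrac14-3s^2+2\mathrm is.$$
The left side takes every value whose argument is within $30^\circ$ of zero, so a solution exists for $|s|\le0.065$.

If $y$ is the admittance of the transformer, the injections at buses 1 and 2 are $3y^*(\frac12\pm\mathrm is)$. The choice $s\approx-0.06005$ serves the load, with reactive injections of about 15. Weak duality gives $d_3\le1.8+3\,\mathrm{Re}\,y\le1.803$, whereas $c^{\rm opt}\approx1.841$. The three-section dual misses more than 90% of the losses.

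## VII. Conclusions

Under condition C0, we have computed the limit of Dual OPF under subdivision of the series impedances and shown that no uniform model gives a lower bound than this limit. For optimal voltages that vanish nowhere along the branches, condition C∞ characterizes the zero gaps that survive. Beyond uniform models, positive circuit elements need not give more than the economic dispatch bound. We have not evaluated C∞ on the large IEEE systems. The worst case over multi-terminal replacements with a common R/X ratio, such as star–mesh transformations, remains open.

## Appendix

### A. Two One-Dimensional Formulas

For $0\le\delta<\pi$, Wirtinger's inequality makes $\int_0^1(|g'|^2-\delta^2|g|^2)\,ds$ strictly convex on functions with given end values $g_0,g_1$. The minimizer solves $g''=-\delta^2g$, and the minimum is
$$\frac{\delta}{\sin\delta}\Big(\cos\delta\,\big(|g_0|^2+|g_1|^2\big)-2\,\mathrm{Re}\{g_0^*g_1\}\Big).\tag{17}$$
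Adding multiples of $\sin\pi s$ shows that the infimum is $-\infty$ if $\delta>\pi$, and also if $\delta=\pi$ and $g_1\ne-g_0$.

Next let $q_k,q_l>0$ and $p=\sqrt{q_kq_l}$. For real or imaginary $\eta$ with $\eta^2<\pi^2$, put
$$q(t)=q_k(1-t)^2+2p\cos\eta\;t(1-t)+q_lt^2,\qquad T=\int_0^1\frac{dt}{q}=\frac{\eta}{p\sin\eta}.$$
Then $q>0$ and $qq''/2-q'^2/4=\eta^2/T^2$. Substitute $f=\sqrt q\,g$ and $ds=dt/(Tq)$. One integration by parts gives
$$\int_0^1|f'|^2dt=(q_k-p\cos\eta)|g_0|^2+(q_l-p\cos\eta)|g_1|^2+\frac1T\int_0^1\Big(\Big|\frac{dg}{ds}\Big|^2-\eta^2|g|^2\Big)ds.\tag{18}$$

### B. Proofs

*Proof of Lemma 1:* Evaluate the dual form of the larger circuit at voltages that inject no current at the buses being removed. The result is the dual form of the smaller circuit. This proves both inclusions.

The set $\mathcal D(\mathcal N)$ is the projection of a closed convex cone. It is closed if that cone meets the kernel of the projection only at zero. So let $(z,\mu)=0$ in a uniform model. A bus with zero price has a zero diagonal entry and hence a zero row, which forces the prices of its auxiliary neighbors to vanish. By connectedness all auxiliary prices vanish.

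Finally, let $0\ne\xi=(z,\mu)\in\mathcal D$. By C0(ii) there is a $u$ such that $(S_k(u),|u_k|^2)_k+\varepsilon_0\xi/|\xi|$ lies in $K$. Using this point in (3) gives
$$h(\xi)\le\max_Kc-u^*Au-\varepsilon_0|\xi|\le\max_Kc-\varepsilon_0|\xi|.\qquad∎$$

*Proof of Lemma 2:* If $w_k=w_l$, then (6) gives $\ell=\Phi=0$. Assume $w_k\ne w_l$.

Put $V_k=a_k^{-1/2}$ and $V_l=a_l^{-1/2}e^{\mathrm i(\beta-\varphi)}$. Define $U(t)$, $V(t)$, $q$ and $j$ as in (9), and let $w=U/V^*$. The ratio $(w-w_k)/(w_l-w)$ has constant argument $\varphi-\beta$. So, as $\beta$ varies, $w$ runs through all simple circular arcs from $w_k$ to $w_l$, including the segment. By (10),
$$|V|^2\,\mathrm{Re}\,w=q=(1-t)^2+2\cosh\rho\cos\beta\;t(1-t)+t^2,\qquad j=\cosh\rho\sin\beta.$$
Thus the arc lies in $\mathbf H$ exactly when $\beta$ is admissible.

We have $|w'|=|w_l-w_k||V_kV_l|/|V|^2$ and $|w_l-w_k|=2\sqrt{a_ka_l}\sinh\rho$, so $\sigma=\sinh\rho/q$. Substituting $U=wV^*$ in the definition of $j$ gives $\phi'+(\arg V)'=j/q$. Integrating these two identities yields (6).

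The last assertion is Dido's problem, and we recall the argument. Among $H^1$ paths with the given ends and phase, minimize $\int\sigma^2$. A minimizing sequence stays in a compact subset of $\mathbf H$. A subsequence converges uniformly and weakly in $H^1$, which preserves the phase, so a minimizer exists. It also minimizes length.

The exterior derivative of $-d(\mathrm{Im}\,w)/(2\,\mathrm{Re}\,w)$ is a nonzero constant multiple of the hyperbolic area form. Hence the phase has nonzero first variation at a nonconstant path. The multiplier rule shows that every minimizer is smooth, with constant speed and constant geodesic curvature. Such a curve lies on a Euclidean circle or line.

If a minimizer completed a full circle, we could rotate that loop about its base point by a hyperbolic isometry. This would preserve length and phase and produce a minimizer with a corner. So the minimizer is a simple arc. ∎

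*Proof of Lemma 3:* Fix an admissible $\beta$ and a number $\delta\in[0,\pi)$ with $\delta\le\delta(\beta)$. In Appendix A take
$$q_k=a_k|u_k|^2,\qquad q_l=a_l|u_l|^2,\qquad \eta^2=\delta^2-\ell(\beta)^2.$$
Traverse the arc of Lemma 2 with speed $\sigma=\ell(\beta)/(Tq)$. By (13) and (18), every function $u$ satisfies
$$Q_w(u)=(q_k-p\cos\eta)|g_0|^2+(q_l-p\cos\eta)|g_1|^2+\frac1T\int_0^1\Big(\Big|\frac{dg}{ds}\Big|^2-\delta^2|g|^2\Big)ds.$$
Replacing the integral by its minimum (17) defines a form $B\in\mathcal B_e$.

At the end values $u_k,u_l$, the vectors $g_0,g_1$ have unit length and $\mathrm{Re}\{g_0^*g_1\}=\cos\delta(\beta)\le\cos\delta$. So (17) is nonnegative there, and $B(u_k,u_l)\ge q_k+q_l-2p\cos\eta$. Let $\delta$ tend to $\delta(\beta)$ and take the supremum over $\beta$. ∎

*Proof of Lemma 4:* If $w_k=w_l$, affine interpolation makes (12) equal to $a_k|u_k-u_l|^2=F_e$. Assume $\rho>0$, and let $q_k,q_l,p$ be as in the previous proof. Fix $\ell_*\ge\rho$ so large that
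$$q_k+q_l-2p\cos\sqrt{\pi^2-\ell_*^2}\le F_e.$$

Join consecutive points $w_b$ by geodesics, of lengths $\rho_b$. Let $\phi_b$ be the phase accumulated up to $w_b$, and put $f_b=\sqrt{\mathrm{Re}\,w_b}\,e^{\mathrm i\phi_b}u_b$. By (5), the sum in (12) equals
$$N\sum_b\Big(|f_{b+1}-f_b|^2-2(\cosh\rho_b-1)R_b\Big),\qquad R_b:=\mathrm{Re}\{f_b^*f_{b+1}\}.\tag{19}$$
The end vectors $f_0,f_N$ are fixed and the others are free. Define $\delta\in[0,\pi]$ by $\mathrm{Re}\{f_0^*f_N\}=p\cos\delta$, and put
$$\ell=\min\Big(\ell_*,\sum_b\rho_b\Big),\qquad \eta^2=\delta^2-\ell^2\in[-\ell_*^2,\ \pi^2-\rho^2].$$
Let $g(s)$ move along a great circle of the unit sphere from $f_0/|f_0|$ to $f_N/|f_N|$ at speed $\delta$. With $q$, $T$ and $s$ as in Appendix A, take $f=\sqrt q\,g$ and $f_b=f(b/N)$.

The range of $\eta^2$ is a compact subset of $(-\infty,\pi^2)$. So $q$, $1/q$ and $f'$ are bounded independently of $N$ and of the interior prices. Consequently $R_b=q(b/N)+O(1/N)$, which is positive for large $N$, and $N^{-1}\sum_bR_b^{-1}=T+O(1/N)$.

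By Cauchy–Schwarz and (18),
$$N\sum_b|f_{b+1}-f_b|^2\le\int_0^1|f'|^2dt=q_k+q_l-2p\cos\eta+\frac{\ell^2}{T}.$$
By $2(\cosh\rho_b-1)\ge\rho_b^2$ and Cauchy–Schwarz again,
$$N\sum_b2(\cosh\rho_b-1)R_b\ge\frac{(\sum_b\rho_b)^2}{N^{-1}\sum_bR_b^{-1}}\ge\frac{\ell^2}{T}-O(1/N).$$
Hence (19) is at most $q_k+q_l-2p\cos\eta+O(1/N)$.

If $\ell=\ell_*$, the main term is at most $F_e$ by the choice of $\ell_*$. Otherwise $\ell$ is the length of the polygon, and Lemma 2 gives an admissible $\beta$ with $\delta(\beta)=\delta$ and $\ell(\beta)\le\ell$. Then $\cos\eta\ge\cos\sqrt{\delta(\beta)^2-\ell(\beta)^2}$, and the main term is again at most $F_e$. ∎
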